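\documentclass{IEEEtran}

\usepackage{enumerate,amssymb,amsmath,times}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\diag{\mathop{\mathrm{diag}}\nolimits}
\def\Ker{\mathop{\mathrm{Ker}}\nolimits}
\def\Img{\mathop{\mathrm{Im}}\nolimits}
\def\tr{\mathop{\mathrm{tr}}\nolimits}

\begin{document}

\title{Conditions for stabilizability and for recovery of centralized
performance in consensus-based observer networks with time-varying gains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider continuous-time networks of consensus-based observers with
prescribed, node-dependent interconnection matrices and noise-free links.
The nodes have no states other than their estimates, but their gains may
vary with time. Two necessary and sufficient conditions are obtained. The
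first applies to bounded time-varying plants, sensors and graphs that are
known in advance. Bounded stabilizing local gains exist if and only if a
centralized detectability test is passed on every cut of the graph. The
second applies to time-invariant data. It identifies the interconnections
over which every stable centralized Luenberger observer can be reproduced
at every node, to any accuracy. When the nodes share one interconnection
matrix, the condition is that the graph be strongly connected and the plant
be observable through that matrix, even if it has a single row. Periodic
gains then approach the centralized Kalman and $H_\infty$ performance,
under the standard assumptions of those problems. The gains are designed
centrally and may be large.
\end{abstract}

\section{Introduction}
In a consensus-based observer network, each node corrects its estimate of
the plant state using its own measurements and certain outputs of its
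neighbours' estimates. The gains are usually computed from matrix
inequalities which are sufficient for stability and for a given level of
performance~\cite{U11,JTC}. When these inequalities have no solution, the
designer cannot tell whether the method or the network is at fault.

Ugrinovskii~\cite{U13} proposed to approach this feasibility question
through the detectability of a large-scale pair which describes the errors
of all nodes together. Detectability provides a stabilizing output
injection, but this injection may feed the residual of any node to any
other node. The network can only implement a block-diagonal injection. As
noted in~\cite[Remark~2]{U14}, detectability is therefore necessary but not
sufficient for the existence of constant gains. It also says nothing about
the accuracy lost by exchanging outputs instead of full estimates.

Much more is known when full estimates are exchanged. Distributed observers
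exist for a time-invariant plant if it is detectable from every source
component of the graph; the designs use additional states or
neighbour-dependent weights~\cite{PM,WM,MS}. Sufficient conditions for
switching graphs are given in~\cite{WLM,WG}. High-gain coupling is known to
recover the centralized Kalman filter~\cite{KSW,BCDG}. These results do not
cover prescribed, rank-deficient interconnection matrices.

In this paper we keep the observer of~\cite{U13}, with arbitrary
interconnection matrices $H_i$, and allow its gains to depend on time. Both
the existence question and the question of recovering centralized
performance then have exact answers.

Our first main result, Theorem~\ref{T1}, allows the plant, the sensors, the
matrices $H_i$ and the graph to be arbitrary bounded measurable functions
of time. Bounded stabilizing local gains exist if and only if one pair for
each set of nodes is detectable in the ordinary, centralized sense. If the
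graph is uniformly jointly strongly connected, only the pair of~\cite{U13}
needs to be tested. No dwell time and no stability property of the plant is
required. The gains use a finite preview of the data, and we show that some
preview is unavoidable. For time-invariant data they can be taken periodic.

Our second main result, Theorem~\ref{T2}, concerns time-invariant data. It
gives three geometric conditions which hold if and only if the network can
reproduce every stable centralized Luenberger observer, for every choice of
sensors, to any accuracy. For a common matrix $H$ they reduce to strong
connectivity and observability of $(H,A)$. Thus, if the state matrix $A$ is
cyclic, it is enough for each node to broadcast one fixed scalar output of
its estimate. Under these conditions and the standard filtering
assumptions, the feasibility of distributed $H_\infty$ filtering with
time-varying gains is decided by the centralized Riccati equation. Constant
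gains cannot reproduce all centralized observers if any $H_i$ has a
nontrivial null-space, and the resulting loss can be arbitrarily large.

Two ideas are borrowed from earlier work. In decentralized control of
time-invariant plants, controllers can signal to each other through the
plant~\cite{KHY,PS}, and time-varying dynamic controllers can remove some
fixed modes~\cite{AM,GA}. Theorem~\ref{T1} also relies on signalling, but
our nodes have no memory in which to store a signal, and the data vary with
time. Also, oscillating inputs can generate Lie brackets~\cite{SL}. This
has been used to emulate missing links in distributed computation and
optimization~\cite{CE,MGE}, and we use it in Lemma~\ref{L.bracket}. The
additional difficulty in Theorem~\ref{T2} is to avoid amplifying
measurement noise or causing the estimates to peak.

The results concern what is possible in principle. Links are noise-free, as
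in~\cite{U13}, the design is centralized, and the gains may be large and
vary rapidly.

Section~\ref{Formulation} states the two problems, and Section~\ref{main}
solves them. Sections~\ref{example} and~\ref{Concl} contain examples and
conclusions.

\paragraph*{Notation}
A prime denotes transposition, $\otimes$ is the Kronecker product, and
$\mathbf{1}\in\mathbf{R}^N$ is the vector of ones. We write $|\cdot|$ for
the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and
$\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L_2$ and supremum norms of
signals on $[0,\infty)$. Vectors in $\mathbf{R}^{nN}$ consist of $N$
blocks, and $E_i\in\mathbf{R}^{nN\times n}$ embeds $\mathbf{R}^n$ as the
$i$th block. \emph{Stable} means uniformly exponentially stable. A bounded
pair $(M(t),F(t))$ is \emph{detectable} if $\dot z=(F-GM)z$ is stable for
some bounded measurable $G(t)$. For constant pairs this is the usual
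notion.

\section{The problem formulation}\label{Formulation}

\subsection{The observer network}
Let $\mathbf{G}$ be a digraph without self-loops on
$\mathbf{V}=\{1,\ldots,N\}$. The edge $(j,i)$ carries information from $j$
to $i$, and $\mathbf{V}_i$ is the set of such nodes $j$. The Laplacian
$\mathcal{L}$ has entries $\mathcal{L}_{ij}=-1$ for $j\in\mathbf{V}_i$, the
in-degrees on the diagonal, and zeros elsewhere. The plant and the
measurements are
\begin{equation}\label{plant}
\dot x=Ax+w,\quad x(0)=x_0\in\mathbf{R}^n,\quad y_i=C_ix+v_i,
\end{equation}
where $w$ and $v_i$ are disturbances. Node $i$ runs the observer
\begin{align}
\dot{\hat x}_i={}&A\hat x_i+L_i(t)(y_i-C_i\hat x_i)\nonumber\\
&+K_i(t)\sum_{j\in\mathbf{V}_i}H_i(\hat x_j-\hat x_i),
\qquad \hat x_i(0)=0.\label{obs}
\end{align}
The matrices $A$, $C_i$, $H_i$ and the graph are given, and will be called
the \emph{data}. Whenever $H_i=0$, we delete the edges entering $i$; this
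does not change (\ref{obs}). Bounded measurable functions $L_i$, $K_i$ will
be called \emph{local gains}.

Let $\bar A=I_N\otimes A$, $\bar C=\diag[C_i]$,
$\bar H=\diag[H_i](\mathcal{L}\otimes I_n)$, $L=\diag[L_i]$ and
$K=\diag[K_i]$. Let $e$, $y$, $v$ be obtained by stacking
$e_i=x-\hat x_i$, $y_i$, $v_i$. Then
\begin{equation}\label{err}
\dot e=(\bar A-L\bar C-K\bar H)e+\mathbf{1}\otimes w-Lv.
\end{equation}
Denote the $i$th block row of $\bar H$ by $\bar H_i$, and put
\[
M_i=\begin{bmatrix}C_iE_i'\\ \bar H_i\end{bmatrix},\quad
M_{ij}=M_iE_j,\quad G_i=[L_i~K_i].
\]
Without disturbances, (\ref{err}) becomes
\begin{equation}\label{err0}
\dot e=\Big(\bar A-\sum_{i=1}^NE_iG_iM_i\Big)e.
\end{equation}

\subsection{Motivating example: signalling through an estimate}
\label{motiv}
Let two nodes linked in both directions estimate a constant vector in
$\mathbf{R}^2$. Take $A=0$, $C_1=H_1=I_2$, $C_2=0$ and $H_2=[1~0]$. The
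pair $([\bar C',\bar H']',\bar A)$ is observable. Nevertheless constant
gains fail, since $\hat x_2$ remains on the line spanned by $K_2$.

Now write $e_i=(a_i,b_i)'$. The residuals of node 1 determine all four
coordinates, whereas node 2 sees only $a_2-a_1$. The nodes can first drive
$a_1$, $b_1$, $a_2$ nearly to zero. Node 1 can then introduce a deliberate
error $a_1=-b_2$. Node 2 now sees $b_2$ and cancels it, after which node 1
removes its own error. Each step uses a different set of local gains, and
no step requires extra memory.

\subsection{The stabilizability and recovery problems}
The network is \emph{stabilizable} if some local gains make (\ref{err0})
stable. Our first problem is to characterize this property.

For the second problem, let the data be constant and let
$C=[C_1'~\ldots~C_N']'$. A centralized observer has the form
\begin{equation}\label{cent}
\dot{\hat x}^c=A\hat x^c+L^c(y-C\hat x^c),\quad \hat x^c(0)=0,
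\end{equation}
where $L^c=[L_1^c~\ldots~L_N^c]$ is constant and $A-L^cC$ is Hurwitz. We
call the interconnection $(\mathbf{G},H_1,\ldots,H_N)$ \emph{transparent}
for $A$ if the following holds. For all $C_1,\ldots,C_N$, every observer
(\ref{cent}) and every $\epsilon>0$, there are stabilizing local gains such
that
\begin{equation}\label{recover}
\|\hat x_i-\hat x^c\|_2+\|\hat x_i-\hat x^c\|_\infty\le\epsilon\nu
\end{equation}
for all $i$, all $x_0$ and all $w,v\in L_2$, where
\[
\nu=|x_0|+\|w\|_2+\|v\|_2.
\]
The second problem is to characterize transparent interconnections.

\section{The Main Results}\label{main}

\subsection{A cut condition for stabilizability}\label{cuts}
In this subsection the data are bounded measurable functions of $t\ge0$.
Put $q_{ij}=\tr(M_{ij}'M_{ij})$. The form of $\bar H$ implies that
\begin{equation}\label{self}
q_{ij}(t)\le q_{ii}(t)\quad\mbox{for all } i,j.
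\end{equation}
For a nonempty set $\mathbf{S}\subseteq\mathbf{V}$, let
$\bar A_{\mathbf{S}}$ be the corresponding principal block of $\bar A$, and
let
\[
M_{\mathbf{S}}=[M_{ij}]_{i,j\in\mathbf{S}},\quad
\beta_{\mathbf{S}}=\Big(\sum_{i\in\mathbf{S},\,j\notin\mathbf{S}}
q_{ij}\Big)^{1/2}.
\]
The \emph{cut pair} of $\mathbf{S}$ is
\begin{equation}\label{cutpair}
\left(\begin{bmatrix}M_{\mathbf{S}}(t)\\ \beta_{\mathbf{S}}(t)I
\end{bmatrix},\ \bar A_{\mathbf{S}}(t)\right).
\end{equation}
It describes a central observer which receives all residuals in
$\mathbf{S}$, and which is also shown all errors in $\mathbf{S}$ whenever a
link into $\mathbf{S}$ is active. For $\mathbf{S}=\mathbf{V}$ it is
equivalent to $([\bar C',\bar H']',\bar A)$.

\begin{theorem}\label{T1}
A network with bounded measurable data is stabilizable if and only if the
pair (\ref{cutpair}) is detectable for every nonempty
$\mathbf{S}\subseteq\mathbf{V}$.
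\end{theorem}

To prove sufficiency, we embed the data in a compact class. Fix
$b,c,\alpha>0$. Consider tuples $\omega=(A,Q_1,\ldots,Q_N)$ of measurable
functions on $[0,\infty)$, with $\|A\|\le b$ and symmetric $Q_i$ satisfying
$0\le Q_i\le bI_{nN}$. Here $Q_i$ plays the role of $M_i'M_i$, so we put
$q_{ij}=\tr(E_j'Q_iE_j)$. Note that $q_{ij}=0$ if and only if $Q_iE_j=0$.
Let $\Omega_N$ be the set of tuples which satisfy (\ref{self}) and
\begin{align}
|z(t)|^2\le{}&ce^{-\alpha(t-s)}|z(s)|^2\nonumber\\
&+c\int_s^t\sum_{i\in\mathbf{S}}\Big(z'Q_iz+
\sum_{j\notin\mathbf{S}}q_{ij}|z|^2\Big)d\tau\label{ineq}
\end{align}
for all $t\ge s\ge0$, all $\mathbf{S}$, and all solutions of
$\dot z=\bar Az$ whose blocks outside $\mathbf{S}$ vanish. This set is
invariant under forward time shifts. We seek bounded $\Gamma_i(t)$ which
stabilize
\begin{equation}\label{errQ}
\dot e=\Big(\bar A-\sum_{i=1}^NE_i\Gamma_iQ_i\Big)e.
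\end{equation}

Let $\bar\Phi(t)=I_N\otimes\Phi_A(t)$ be the transition matrix of $\bar A$
from $0$ to $t$. The substitution $e=\bar\Phi\zeta$ gives
\begin{equation}\label{zeta}
\dot\zeta=-\sum_{i=1}^NE_i\tilde\Gamma_i\tilde Q_i\zeta,\qquad
\tilde Q_i=\bar\Phi'Q_i\bar\Phi,
\end{equation}
where $\Gamma_i=\Phi_A\tilde\Gamma_i\bar\Phi'$. On a bounded interval, we
may therefore choose any bounded $\tilde\Gamma_i$. Also,
$\tilde Q_iE_j=0$ if and only if $q_{ij}=0$.

Let $\mathcal{T}(t,s)$ be the closure of the set of transition matrices of
(\ref{zeta}) from $s$ to $t$, over all bounded gains. It contains $I$, and
$\mathcal{T}(r,t)\mathcal{T}(t,s)\subseteq\mathcal{T}(r,s)$. Recall that
$R$ is an \emph{essential value} of a function on an interval if the
preimage of every neighbourhood of $R$ has positive measure. At almost
every point, the function takes an essential value.

\begin{lemma}\label{L.move}
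Let $R$ be an essential value of $\tilde Q_i$ on $[s,t]$, and let
$u\in\Img E_i$.
\begin{enumerate}[(i)]
\item If $R(\zeta^0+\theta u)\ne0$ for all $\theta\in[0,1]$, then some
element of $\mathcal{T}(t,s)$ maps $\zeta^0$ to $\zeta^0+u$.
\item If $Ru\ne0$, then some element of $\mathcal{T}(t,s)$ maps $u$ to $0$.
\end{enumerate}
\end{lemma}

\emph{Proof: }
In each case only node $i$ acts, and only on a set $J\subseteq[s,t]$ of
measure $\ell>0$.

(i) Choose $J$ so that $|\tilde Q_i(\tau)(\zeta^0+\theta u)|$ is bounded
away from zero on $J\times[0,1]$. Let $\theta(\tau)$ be the measure of
$J\cap[s,\tau]$ divided by $\ell$, and let
$r(\tau)=\tilde Q_i(\tau)(\zeta^0+\theta(\tau)u)$. With the bounded gain
$E_i\tilde\Gamma_i=-ur'/(\ell|r|^2)$ on $J$, the function
$\zeta^0+\theta(\tau)u$ solves (\ref{zeta}).

(ii) Since $R\ge0$, we have $u'Ru>0$. Choose $J$ on which
$u'\tilde Q_iu$ is bounded away from zero, and put
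$E_i\tilde\Gamma_i=kuu'/(u'\tilde Q_iu)$ there, with $k>0$. The solution
starting at any $\zeta^0$ is $\zeta^0+a(\tau)u$, where $a(s)=0$ and, on
$J$,
\[
\dot a=-k\big(a+u'\tilde Q_i\zeta^0/(u'\tilde Q_iu)\big).
\]
Thus $|a|$ is at most a multiple of $|\zeta^0|$ which does not depend on
$k$. The transition matrices are therefore bounded in $k$, and they map $u$
to $e^{-k\ell}u$. Take a limit point as $k\to\infty$.
\hfill$\Box$

Call an edge $(j,i)$, $j\neq i$, \emph{persistent} if there is no half-line
on which $q_{ij}$ vanishes almost everywhere. The next lemma extends the
signalling in Section~\ref{motiv}. A node which sees the error creates a
large signal, this signal enables the other nodes to move, and the nodes
then clear their errors in reverse order.

\begin{lemma}\label{L.kill}
Let $\omega\in\Omega_N$, and let its persistent edges form a strongly
connected graph. Suppose that for some $i$, $\tilde Q_i\zeta^0\neq0$ on a
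subset of $[s,\infty)$ of positive measure. Then $\Psi\zeta^0=0$ for some
$t>s$ and $\Psi\in\mathcal{T}(t,s)$.
\end{lemma}

\emph{Proof: }
For $N=1$ this is Lemma~\ref{L.move}(ii). For $N\ge2$, number the nodes so
that the given node is 1, and every other node receives a persistent edge
from a node with a smaller index. Choose successive bounded intervals
\[
J_1,\ldots,J_N,\hat J_N,\ldots,\hat J_1
\]
in $[s,\infty)$, and essential values $R_i$, $\hat R_i$ of $\tilde Q_i$ on
$J_i$, $\hat J_i$, such that:
\begin{itemize}
\item $R_1\zeta^0\ne0$;
\item for $i\ge2$, each of $R_i$, $\hat R_i$ has a nonzero block column
with index less than $i$;
\item $\hat R_1E_1\ne0$.
\end{itemize}
The last choice is possible by (\ref{self}), since a persistent edge enters
node 1.

Next, choose $u_j\in\Img E_j$ so that $Ru_j\ne0$ whenever $R$ is one of
these $2N$ matrices and $RE_j\ne0$. This excludes only finitely many proper
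subspaces. After changing the sign of $u_1$ if necessary,
$R_1(\zeta^0+\theta u_1)\ne0$ for all $\theta\ge0$.

Let $\rho$ be large. On $J_i$, $i=1,\ldots,N$, add $\rho^{N+1-i}u_i$ to the
state. Then on $\hat J_i$, $i=N,\ldots,2$, move the $i$th block to zero
along a straight line. The first move is permitted by
Lemma~\ref{L.move}(i). During either move of a node $i\ge2$, we have
\[
\zeta=\sum_{j<i}\rho^{N+1-j}u_j+O(\rho^{N+1-i}).
\]
Let $R$ be the corresponding matrix $R_i$ or $\hat R_i$, and let $j<i$ be
the least index with $RE_j\ne0$. Then
$R\zeta=\rho^{N+1-j}(Ru_j+O(1/\rho))\ne0$ along the whole segment. So
Lemma~\ref{L.move}(i) permits these moves as well.

The state is now $u=E_1E_1'\zeta^0+\rho^Nu_1\in\Img E_1$, and
$\hat R_1u\ne0$ for large $\rho$. Apply Lemma~\ref{L.move}(ii) on
$\hat J_1$.
\hfill$\Box$

\begin{lemma}\label{L.class}
For every $\omega\in\Omega_N$, some bounded gains $\Gamma_i$ make
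(\ref{errQ}) stable.
\end{lemma}

\emph{Proof: }
We use induction on $N$. The first step is to find, for each
$\omega\in\Omega_N$, a time $T>0$ and bounded gains on $[0,T]$ for which
the transition matrix of (\ref{errQ}) satisfies
\begin{equation}\label{half}
\|\Phi(T,0)\|<1/2.
\end{equation}

Suppose the persistent edges form a strongly connected graph; this includes
the case $N=1$. Choose $s$ and $\Psi\in\mathcal{T}(s,0)$ so that the rank
of $\Psi$ is as small as possible. Every $\zeta\in\Img\Psi$ satisfies
$\tilde Q_i\zeta=0$ almost everywhere on $[s,\infty)$ for all $i$, because
otherwise Lemma~\ref{L.kill} would reduce the rank. Inequality (\ref{ineq})
with $\mathbf{S}=\mathbf{V}$ now gives $\bar\Phi(t)\Psi\to0$. Fix $T>s$
with $\|\bar\Phi(T)\Psi\|<1/2$. Approximating $\Psi$ by an actual
transition matrix, and using zero gains on $[s,T]$, we obtain (\ref{half}).

Otherwise there are a nonempty proper subset $\mathbf{U}\subset\mathbf{V}$
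and a time $s$ such that $Q_iE_j=0$ almost everywhere on $[s,\infty)$ for
$i\in\mathbf{U}$, $j\notin\mathbf{U}$. Shift time by $s$. Form two smaller
tuples by keeping only the nodes, block rows and block columns in
$\mathbf{U}$, and in $\mathbf{V}\setminus\mathbf{U}$, respectively. Both
satisfy (\ref{self}).

They also satisfy (\ref{ineq}). For $\mathbf{S}\subseteq\mathbf{U}$, the
inequality is unchanged. For
$\mathbf{S}\subseteq\mathbf{V}\setminus\mathbf{U}$, apply the original
inequality for the set $\mathbf{S}\cup\mathbf{U}$ to a solution supported
on $\mathbf{S}$. The terms with $i\in\mathbf{U}$ vanish, and the remaining
terms are those required. By induction, both smaller systems can be
stabilized. Pad their gains with zero columns. Then (\ref{errQ}) is bounded
and block triangular on $[s,\infty)$, with stable diagonal blocks. Hence
(\ref{half}) holds for large $T$.

The second step is a compactness argument. Give $\Omega_N$ the weak$^*$
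topology of $L_\infty$, which is metrizable on bounded sets. If bounded
coefficient matrices converge weakly$^*$, their transition matrices
converge uniformly on bounded intervals. Indeed, the Arzel\`a--Ascoli
theorem applies, and every limit point solves the limiting integral
equation. Consequently (\ref{ineq}) passes to the limit. So do the
remaining constraints, and $\Omega_N$ is compact. For the same reason, for
fixed $T$ and fixed gains, the set of $\omega$ satisfying (\ref{half}) is
open.

Finitely many such sets cover $\Omega_N$. Let $(T_l,\Gamma^l)$ be the
corresponding times and gains. At time zero, apply one $\Gamma^l$ which
achieves (\ref{half}) for $\omega$. At time $T_l$, repeat with the shifted
tuple, and so on. The resulting gains are bounded. Each stage has length at
most $\max_lT_l$ and contracts the error by a factor of at least two. This
proves stability.
\hfill$\Box$

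\emph{Proof of Theorem~\ref{T1}: }
Suppose all cut pairs are detectable. Let $Y$ be the output matrix in
(\ref{cutpair}), and let $G$ be a bounded stabilizing injection for it.
Write $\dot z=\bar A_{\mathbf{S}}z$ as
$\dot z=(\bar A_{\mathbf{S}}-GY)z+GYz$. Variation of constants and the
Cauchy--Schwarz inequality give (\ref{ineq}) with $Q_i=M_i'M_i$. Hence the
data belong to $\Omega_N$ for suitable $b,c,\alpha$. By
Lemma~\ref{L.class}, the local gains $G_i=\Gamma_iM_i'$ stabilize
(\ref{err0}).

Conversely, let (\ref{err0}) be stable, with coefficient matrix $F(t)$.
Since $F$ is bounded, the solution of
\[
\dot\Sigma=F\Sigma+\Sigma F'+I,\quad\Sigma(0)=I,
\]
satisfies $c_1I\le\Sigma\le c_2I$ for some $c_1,c_2>0$. The off-diagonal
blocks of $F$ are $-G_iM_{ij}$. The principal block $\Sigma_{\mathbf{S}}$
therefore satisfies
\[
\dot\Sigma_{\mathbf{S}}=F_{\mathbf{S}}\Sigma_{\mathbf{S}}
+\Sigma_{\mathbf{S}}F_{\mathbf{S}}'+I+\Delta,\quad
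\|\Delta\|\le c_3\beta_{\mathbf{S}},
\]
where $F_{\mathbf{S}}=\bar A_{\mathbf{S}}
-\diag[G_i]_{i\in\mathbf{S}}M_{\mathbf{S}}$. Put
$\tilde F=F_{\mathbf{S}}-c_3\beta_{\mathbf{S}}I/(2c_1)$. Then
$\dot\Sigma_{\mathbf{S}}\ge\tilde F\Sigma_{\mathbf{S}}
+\Sigma_{\mathbf{S}}\tilde F'+I$. Along solutions of $\dot z=\tilde Fz$,
the function $V=z'\Sigma_{\mathbf{S}}^{-1}z$ thus satisfies
$\dot V\le-V/c_2$. So $\tilde F$ is stable, and it is obtained from
(\ref{cutpair}) by a bounded output injection.
\hfill$\Box$

\begin{remark}\label{preview}
The finite list $(T_l,\Gamma^l)$ depends only on $n,N,b,c,\alpha$. So do
the bound on the gains and the decay rate, although the proof gives no
explicit values. Selecting an entry of the list requires a preview of the
data over a window of length $\max_lT_l$. Section~\ref{example} shows that
a preview cannot be dispensed with.
\end{remark}

Under a uniform connectivity assumption, the block-diagonal structure of
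the injection is no restriction at all.

\begin{corollary}\label{C.joint}
Suppose there are $T,\delta>0$ such that
$\int_t^{t+T}\beta_{\mathbf{S}}^2\,d\tau\ge\delta$ for all $t\ge0$ and all
nonempty $\mathbf{S}\ne\mathbf{V}$. Then the network is stabilizable if and
only if $([\bar C',\bar H']',\bar A)$ is detectable.
\end{corollary}

\emph{Proof: }
For $\mathbf{S}\ne\mathbf{V}$, the matrix
$\bar A_{\mathbf{S}}-k\beta_{\mathbf{S}}^2I$ is stable for large $k$.
\hfill$\Box$

\begin{corollary}\label{C.lti}
A network with constant data is stabilizable if and only if
$(M_{\mathbf{S}},\bar A_{\mathbf{S}})$ is detectable for every strongly
connected component $\mathbf{S}$ of $\mathbf{G}$. The gains can be taken
periodic. If all these pairs are observable, any exponential decay rate can
be achieved.
\end{corollary}

\emph{Proof: }
A constant cut pair with $\beta_{\mathbf{S}}>0$ is detectable, so only sets
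without incoming edges need be tested. Suppose such a set has an
undetectable eigenvector. Choose a component on which this vector is
nonzero, and upstream of which it vanishes. Its restriction is an
undetectable eigenvector for that component. Conversely, an undetectable
eigenvector for a component, extended by zero to all upstream nodes, is
undetectable for a set without incoming edges.

To obtain periodic gains, repeat stabilizing gains on an interval for which
(\ref{half}) holds. To obtain the rate $\lambda$, apply the result to
$A+\lambda I$.
\hfill$\Box$

\begin{remark}
These pairs should be tested directly, because the conditions
of~\cite[Theorem~2]{U13} do not ensure detectability when $(H,A)$ is
unobservable. Take two nodes linked in both directions, with $A=0$,
$C_1=[1~0]$, $C_2=[0~1]$ and $H=[1~1]$. The null-spaces of $C_1$, $C_2$,
$H$ intersect pairwise at zero, so those conditions hold. Yet $e_1=(0,1)'$,
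$e_2=(1,0)'$ is undetectable.
\end{remark}

\subsection{Geometric conditions for recovery of centralized observers}
From now on the data are constant and $N\ge2$, except in the last example
of Section~\ref{example}. Let $\mathcal{O}_i$ and $\mathcal{H}_i$ be the
unobservable and the undetectable subspaces of $(H_i,A)$. Thus
$\mathcal{H}_i$ is the spectral subspace of $A$ in $\mathcal{O}_i$
associated with the closed right half-plane.

\begin{theorem}\label{T2}
The interconnection is transparent for $A$ if and only if the following
conditions hold:
\begin{enumerate}[(i)]
\item $\mathbf{G}$ is strongly connected;
\item $\mathcal{O}_i\cap\bigcap_{k:\,i\in\mathbf{V}_k}\mathcal{O}_k=\{0\}$
for every $i$;
\item the sum $\mathcal{H}_1+\cdots+\mathcal{H}_N$ is direct.
\end{enumerate}
In that case (\ref{recover}) is achieved by periodic, piecewise constant
local gains.
\end{theorem}

The intersection in (ii) also appears in a necessary condition for
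detectability in~\cite[Theorem~2]{U14}. The proof of Theorem~\ref{T2} uses
four lemmas. Let $\bar{\mathcal{O}}$ be the unobservable subspace of
$(\bar H,\bar A)$. It contains the consensus subspace
$\mathcal{D}=\mathbf{1}\otimes\mathbf{R}^n$, and both subspaces are
$\bar A$-invariant.

\begin{lemma}\label{L.geom}
Let $\mathbf{G}$ be strongly connected. Condition (ii) holds if and only if
$\bar{\mathcal{O}}\cap\Img E_i=\{0\}$ for all $i$. Condition (iii) holds if
and only if $\bar A$ induces a Hurwitz map on
$\bar{\mathcal{O}}/\mathcal{D}$.
\end{lemma}

\emph{Proof: }
The matrix $\mathcal{L}\otimes I_n$ commutes with $\bar A$. Hence
$\bar{\mathcal{O}}$ is the preimage of $\prod_k\mathcal{O}_k$ under this
matrix. In particular, $E_iz\in\bar{\mathcal{O}}$ if and only if
$\mathcal{L}_{ki}z\in\mathcal{O}_k$ for all $k$. This proves the first
claim.

By strong connectivity, $\mathcal{L}\otimes I_n$ has null-space
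$\mathcal{D}$ and range $\{d:\sum_i\pi_id_i=0\}$, for some $\pi_i>0$. It
identifies $\bar{\mathcal{O}}/\mathcal{D}$, together with the action of
$\bar A$, with $\{d\in\prod_i\mathcal{O}_i:\sum_i\pi_id_i=0\}$. The part of
this space associated with the closed right half-plane is
$\{d\in\prod_i\mathcal{H}_i:\sum_i\pi_id_i=0\}$. It is trivial exactly when
(iii) holds.
\hfill$\Box$

The next lemma shows that the noise-free gain $K$ may be treated as
unstructured.

\begin{lemma}\label{L.bracket}
Let $\mathbf{G}$ be strongly connected, and let $\hat K(t)$ be any
piecewise constant matrix on $[0,T]$, not necessarily block-diagonal. The
transition matrix of $\bar A-\hat K\bar H$ from $0$ to $t$ is a limit,
uniform in $t\in[0,T]$, of those of $\bar A-K\bar H$ with piecewise
constant block-diagonal $K$.
\end{lemma}

\emph{Proof: }
Call $F$ attainable if $e^{Ft}$ is such a limit on every bounded interval.
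By concatenation, any piecewise constant system with attainable values can
be approximated in the same way. Let $\mathcal{X}$ be the set of $X$ such
that $\bar A+aX$ is attainable for all real $a$. It contains the spaces
$\mathcal{X}_j=\{E_jK_j\bar H_j\}$, where $K_j$ is arbitrary. We must show
that it contains every matrix $\hat K\bar H$.

First, $\mathcal{X}$ is a Lie algebra. It is closed under scaling. Let
$X,Y\in\mathcal{X}$. Applying $\bar A+2X$ and $\bar A+2Y$, each for time
$\tau/2$, gives the transition matrix $I+\tau(\bar A+X+Y)+O(\tau^2)$.
Applying $\bar A+4\tau^{-1/2}W$ with $W=X,Y,-X,-Y$ in turn, each for time
$\tau/4$, gives $I+\tau(\bar A+YX-XY)+O(\tau^{3/2})$. The intermediate
transition matrices are $I+O(\tau^{1/2})$. Repeating these cycles and
letting $\tau\to0$ proves the claim.

Second, $\mathcal{X}\mathcal{X}_j\subseteq\mathcal{X}$. The matrix
$\bar H_jE_j=\mathcal{L}_{jj}H_j$ is nonzero. Hence, for a dense set of
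columns $u$ and rows $r$, the matrix $E_jur\bar H_j$ has nonzero trace. It
follows that $\mathcal{X}_j$ is spanned by idempotents $P$ of rank one. For
such $P$ and any $X\in\mathcal{X}$, we have $PXP=\tr(PX)P$, and so
\[
2XP=[P,[P,X]]-[P,X]+2\tr(PX)P\in\mathcal{X}.
\]

Finally, fix $i$. Suppose $\mathcal{X}$ contains $E_iU\bar H_k$ for all
matrices $U$; this is true for $k=i$. If $(j,k)$ is an edge, then
$\mathcal{X}$ contains all matrices $E_iU(\bar H_kE_j)K_j\bar H_j$. Since
$\bar H_kE_j=-H_k\ne0$, the products $U(\bar H_kE_j)K_j$ span all matrices
of their size. The property therefore passes from $k$ to $j$. By strong
connectivity it holds for all $i,j$, and the lemma follows by summation.
\hfill$\Box$

A fast observer usually exhibits peaking. We now show that the part of the
error which is visible through the interconnections can be removed in an
arbitrarily short time, with a bound on the transient which does not depend
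on that time.

\begin{lemma}\label{L.proj}
Let $\mathbf{G}$ be strongly connected, and let $\Pi$ be any projection
onto $\bar{\mathcal{O}}$. There is a constant $\kappa$ such that for every
$\delta\in(0,1]$, some piecewise constant block-diagonal $K$ gives a
transition matrix of $\bar A-K\bar H$ with
\begin{equation}\label{nopeak}
\max_{0\le t\le\delta}\|\Phi(t,0)\|\le\kappa,\quad
\|\Phi(\delta,0)-e^{\bar A\delta}\Pi\|\le\delta.
\end{equation}
\end{lemma}

\emph{Proof: }
Put $\mathcal{W}_0=\Ker\Pi$ and $t_0=0$. Suppose a nonzero subspace
$\mathcal{W}_{k-1}\subseteq\mathcal{W}_0$ has been constructed. It meets
$\bar{\mathcal{O}}$ only at zero. By analyticity, there are
$t_k\in(t_{k-1},\delta)$ and a row $r_k$ of $\bar H$ such that
$g_k=r_ke^{\bar At_k}$ does not vanish on $\mathcal{W}_{k-1}$. Let
$\mathcal{W}_k=\mathcal{W}_{k-1}\cap\Ker g_k$. Take
$u_k\in\mathcal{W}_{k-1}$ orthogonal to $\mathcal{W}_k$, with $g_ku_k=1$.

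The matrix $P_k=I-u_kg_k$ is the identity on $\bar{\mathcal{O}}$, and it
projects $\mathcal{W}_{k-1}$ orthogonally onto $\mathcal{W}_k$. After
$m=\dim\mathcal{W}_0$ steps we have $P_m\cdots P_1=\Pi$. Splitting a vector
along $\bar{\mathcal{O}}\oplus\mathcal{W}_0$ shows that, for
$\theta\in[0,1]$,
\[
\|(I-\theta u_kg_k)P_{k-1}\cdots P_1\|\le\|\Pi\|+\|I-\Pi\|.
\]

The matrix $X_k=e^{\bar At_k}u_kr_k$ is idempotent and has the form
$\hat K\bar H$. For large $\rho$, use the coefficient $\bar A-\rho^2X_k$ on
$[t_k,t_k+1/\rho]$, and $\bar A$ elsewhere. The matrices $e^{-\rho^2X_kt}$,
$t\ge0$, are bounded uniformly in $\rho$. By variation of constants and
Gronwall's inequality, the transition matrix from $t_k$ to
$t\in[t_k,t_k+1/\rho]$ is
\[
I-\theta X_k+O(1/\rho),\quad\theta=1-e^{-\rho^2(t-t_k)}.
\]
Moreover, $(I-\theta X_k)e^{\bar At_k}=e^{\bar At_k}(I-\theta u_kg_k)$. For
large $\rho$, this unstructured gain therefore satisfies (\ref{nopeak})
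strictly, with $\kappa=e^{\|A\|}(\|\Pi\|+\|I-\Pi\|)+1$.
Lemma~\ref{L.bracket} replaces it with a block-diagonal gain.
\hfill$\Box$

Transition matrices starting at intermediate times may still be large. This
will not matter if $L=0$ during the exchange. Measurement noise is then
shut out, and the process disturbance enters along $\mathcal{D}$, on which
$K\bar H$ has no effect.

\begin{lemma}\label{L.avg}
Let $\mathbf{G}$ be strongly connected, let $\Pi$ be a projection onto
$\bar{\mathcal{O}}$, and let $\hat L$ be constant and block-diagonal.
Suppose the restriction $F$ of $\bar A-\Pi\hat L\bar C$ to
$\bar{\mathcal{O}}$ is Hurwitz. Define $\eta(t)\in\bar{\mathcal{O}}$ by
\begin{equation}\label{red}
\dot\eta=F\eta+\mathbf{1}\otimes w-\Pi\hat Lv,\quad
\eta(0)=\mathbf{1}\otimes x_0.
\end{equation}
For all small $h>0$ there are stabilizing, $h$-periodic, piecewise constant
local gains such that
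\[
\|e-\eta\|_2+\|e-\eta\|_\infty=O(\sqrt h\,\nu).
\]
Here and in the proof, the implied constants do not depend on $h$, $x_0$,
$w$, $v$ or time.
\end{lemma}

\emph{Proof: }
In each period, first use $L=\hat L$, $K=0$ for time $h-h^2$. Then use
$L=0$ and the gain of Lemma~\ref{L.proj} with $\delta=h^2$. The transition
matrix over one period is
\[
\Phi_h=T_h+O(h^2),\quad T_h=\Pi\big(I+h(\bar A-\hat L\bar C)\big).
\]
The matrix $T_h$ maps into $\bar{\mathcal{O}}$ and equals $I+hF$ on that
subspace. Since $F$ is Hurwitz, $\|T_h^k\|\le ce^{-2\alpha hk}$ for some
$c,\alpha>0$ and all small $h$. The discrete Gronwall inequality gives
\begin{equation}\label{power}
\|\Phi_h^k\|\le c\big(e^{-2\alpha h}+O(h^2)\big)^k\le ce^{-\alpha hk}.
\end{equation}
In particular, the gains are stabilizing.

Write $e^k=e(kh)$ and $\eta^k=\eta(kh)$. Let $a_k$ be the $L_2$ norm of
$(w,v)$ on $[kh,(k+1)h]$, and let $b_k$ be the integral of
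$\mathbf{1}\otimes w-\Pi\hat Lv$ over this interval. The $L_1$ norm of
$(w,v)$ is at most $\sqrt h\,a_k$ over the period, and at most $ha_k$ over
its second phase. In the second phase the only input is
$\mathbf{1}\otimes w$, and every transition matrix $\Phi(t,s)$ acts on
$\bar{\mathcal{O}}$ as $e^{\bar A(t-s)}$. Consequently
\begin{align*}
e^{k+1}&=\Phi_he^k+b_k+O(ha_k),\\
\eta^{k+1}&=\Phi_h\eta^k+b_k+O(h^2|\eta^k|+ha_k).
\end{align*}
Also, $\eta^{k+1}=e^{Fh}\eta^k+O(\sqrt h\,a_k)$. Hence the sequence
$(\eta^k)$ has $\ell_2$ norm $O(\nu/\sqrt h)$.

The difference $d^k=e^k-\eta^k$ therefore satisfies
$d^{k+1}=\Phi_hd^k+f^k$, where $d^0=0$ and $\|f\|_{\ell_2}=O(h\nu)$. The
sequence in (\ref{power}) has $\ell_1$ norm $O(1/h)$ and $\ell_2$ norm
$O(1/\sqrt h)$. By Young's inequality,
\[
\|d\|_{\ell_2}=O(\nu),\qquad\|d\|_{\ell_\infty}=O(\sqrt h\,\nu).
\]

It remains to consider $t\in[kh,(k+1)h]$. By (\ref{nopeak}), $\Phi(t,kh)$
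is bounded uniformly in $h$, and the response to the inputs in this period
is $O(\sqrt h\,a_k)$. Since $\eta^k\in\bar{\mathcal{O}}$, we also have
$\Phi(t,kh)\eta^k=\eta^k+O(h|\eta^k|)$. It follows that
\[
|e(t)-\eta(t)|=O\big(|d^k|+h|\eta^k|+\sqrt h\,a_k\big).
\]
The sequence on the right has $\ell_2$ norm $O(\nu)$ and $\ell_\infty$ norm
$O(\sqrt h\,\nu)$. Each period has length $h$, so both estimates follow.
\hfill$\Box$

\emph{Proof of Theorem~\ref{T2}: }
\emph{Sufficiency.} Consider the linear space of matrices
$Z\in\mathbf{R}^{n\times nN}$ which vanish on $\bar{\mathcal{O}}$. By (ii)
and Lemma~\ref{L.geom}, each $\det(ZE_i)$ is a nonzero polynomial on this
space. Choose $Z$ for which all $ZE_i$ are invertible. Let $\Pi_0$ be any
projection onto $\bar{\mathcal{O}}$, and let
$L_0=\diag[(ZE_i)^{-1}L_i^c]$. For $\mu>0$, put
\[
\Pi=\Pi_0+\mu^{-1}(\mathbf{1}\otimes I_n)Z,\qquad\hat L=\mu L_0.
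\]
The matrix $\Pi$ maps into $\bar{\mathcal{O}}$ and is the identity there,
so it is a projection onto $\bar{\mathcal{O}}$. Since $ZL_0=L^c$,
\[
\Pi\hat L=\mathbf{1}\otimes L^c+\mu\Pi_0L_0.
\]

Thus the coefficients of (\ref{red}) extend continuously to $\mu=0$. At
$\mu=0$, the map $F$ leaves $\mathcal{D}$ invariant and acts on it as
$A-L^cC$. On $\bar{\mathcal{O}}/\mathcal{D}$ it induces the same map as
$\bar A$, which is Hurwitz by (iii) and Lemma~\ref{L.geom}. So $F$ is
Hurwitz, and the solution of (\ref{red}) is
$\mathbf{1}\otimes(x-\hat x^c)$. For small $\mu>0$, $F$ remains Hurwitz,
and the solution changes by $O(\mu\nu)$ in both norms. First fix a small
$\mu$, and then choose a small $h$ in Lemma~\ref{L.avg}. This gives
(\ref{recover}).

\emph{Necessity.} Fix $\lambda>\|A\|$. For a node $i$, consider the sensors
and the centralized gain
\begin{equation}\label{test}
C_i=I_n,\quad L_i^c=\lambda I_n,\quad C_j=0,\ L_j^c=0\quad(j\ne i).
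\end{equation}
Take $x_0=0$, $w=0$ and $v_j=0$ for $j\ne i$. Then
\begin{equation}\label{testc}
\dot{\hat x}^c=(A-\lambda I)\hat x^c+\lambda v_i.
\end{equation}

If some node $j$ is not reachable from $i$, then $\hat x_j\equiv0$ for all
gains. For a fixed $v_i\ne0$ this contradicts (\ref{recover}) when
$\epsilon$ is small. This proves (i).

The subspace $\{e\in\bar{\mathcal{O}}:e_i=0\}$ is an $\bar A$-invariant
complement of $\mathcal{D}$ in $\bar{\mathcal{O}}$. Under (\ref{test}), it
is annihilated by $\bar C$ and $\bar H$. Since stabilizing gains exist,
$\bar A$ must be Hurwitz on it. By Lemma~\ref{L.geom}, this proves (iii).

Suppose (ii) fails. By Lemma~\ref{L.geom}, for some $i$ the $A$-invariant
subspace $\mathcal{N}=\{z:E_iz\in\bar{\mathcal{O}}\}$ is nonzero. Take
gains which achieve (\ref{recover}) for (\ref{test}), with
$\epsilon\le1/4$. We construct a measurement which no other node can
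notice.

The map $\mathbf{R}^n\to\mathbf{R}^n/\mathcal{N}$ induced by $L_i(t)$ has a
nontrivial null-space. Gaussian elimination therefore gives a measurable
unit vector $u(t)$ with $L_i(t)u(t)\in\mathcal{N}$. Some coordinate
satisfies $\int_0^1|u_l|\,dt\ge1/n$. Change the sign of $u(t)$ pointwise to
make this coordinate nonnegative. Then
\begin{equation}\label{mean}
\Big|\int_0^1u\,dt\Big|\ge1/n.
\end{equation}
Let $\dot z=Az+L_iu$, $z(0)=0$, so that $z(t)\in\mathcal{N}$. Put $v_i=z+u$
on $[0,1]$, and $v_i=0$ afterwards. Since $\bar HE_iz=0$, the solution of
(\ref{obs}) on $[0,1]$ is $\hat x_i=z$ and $\hat x_j=0$ for $j\ne i$.

Applying (\ref{recover}) at a node $j\ne i$ and then at $i$, we obtain
$|\hat x^c|\le\epsilon\|v\|_2$ and $|z|\le2\epsilon\|v\|_2$ on $[0,1]$.
Hence $\|v\|_2\le1+2\epsilon\|v\|_2$, and so $\|v\|_2\le2$. Integrating
(\ref{testc}) yields
\[
\lambda\int_0^1u\,dt=\hat x^c(1)
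-\int_0^1\big((A-\lambda I)\hat x^c+\lambda z\big)dt=O(\epsilon),
\]
where the constant depends only on $A$ and $\lambda$. For small $\epsilon$
this contradicts (\ref{mean}).
\hfill$\Box$

\begin{corollary}\label{C.common}
If $H_i=H$ for all $i$, the interconnection is transparent if and only if
$\mathbf{G}$ is strongly connected and $(H,A)$ is observable. If $A$ is
cyclic, a single row $H$ suffices on every strongly connected graph.
\end{corollary}

Indeed, in this case (ii) says that $(H,A)$ is observable, and (iii) then
holds trivially.

\subsection{Consequences for Kalman and $H_\infty$ filtering}
Let $x_0=0$, $w=B\xi$ and $v=D\xi$. We make the standard assumptions that
$(A,B)$ is stabilizable, $(C,A)$ is detectable, $BD'=0$ and $R=DD'>0$.

Recall the centralized $H_\infty$ filtering theorem~\cite{NK}. A causal
linear filter, possibly time-varying, can make the $L_2$ gain from $\xi$ to
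the state estimation error less than $\gamma$ if and only if
\begin{equation}\label{ARE}
AP+PA'-P(C'R^{-1}C-\gamma^{-2}I)P+BB'=0
\end{equation}
has a stabilizing solution $P\ge0$. In that case the stable observer
(\ref{cent}) with $L^c=PC'R^{-1}$ does so.

\begin{corollary}\label{C.perf}
Suppose these assumptions and conditions (i)--(iii) of Theorem~\ref{T2}
hold.
\begin{enumerate}[(a)]
\item Stabilizing local gains which make the $L_2$ gain from $\xi$ to every
$e_i$ less than $\gamma$ exist if and only if (\ref{ARE}) has a stabilizing
solution $P\ge0$. They can be chosen periodic, and such that the $L_2$
gains from $\xi$ to all disagreements $\hat x_i-\hat x_j$ are as small as
desired.
\item Let $\xi$ be standard white noise. For every $\epsilon>0$ there are
stabilizing periodic local gains such that, for all large $t$, the
covariance of every $e_i(t)$ is within $\epsilon$ of the steady-state error
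covariance of the centralized Kalman filter.
\end{enumerate}
\end{corollary}

\emph{Proof: }
(a) Each $\hat x_i$ is the output of a causal linear filter driven by $y$,
which gives necessity. The other claims follow from the $L_2$ bound in
(\ref{recover}) and the triangle inequality.

(b) Let (\ref{cent}) be the steady-state Kalman filter, and write
$\hat x_i(t)-\hat x^c(t)=\int_0^tW(t,s)\xi(s)ds$. The supremum bound in
(\ref{recover}) gives $\|\int_0^tW(t,s)W(t,s)'ds\|=O(\epsilon^2)$,
uniformly in $t$. Under white noise, this integral is the covariance of
$\hat x_i(t)-\hat x^c(t)$. The claim follows from the Cauchy--Schwarz
inequality.
\hfill$\Box$

Finally, time variation is essential as soon as one node receives less than
a full estimate.

\begin{proposition}\label{P.const}
If $\mathrm{rank}\,H_j<n$ for some $j$, then there are sensors, an observer
(\ref{cent}) and $\epsilon>0$ for which no constant stabilizing gains
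achieve (\ref{recover}).
\end{proposition}

\emph{Proof: }
Use (\ref{test}) with $i\ne j$. The transfer matrix from $v_i$ to
$\hat x_j$ has the left factor $(sI-A)^{-1}K_jH_j$, so its determinant
vanishes identically. The transfer matrix of (\ref{testc}) at $s=0$ is the
invertible matrix $\lambda(\lambda I-A)^{-1}$. The $L_2$ gain of the
difference is at least the smallest singular value of this matrix.
\hfill$\Box$

\section{Examples}\label{example}

\emph{An unbounded gap between constant and periodic gains.}
Consider two nodes linked in both directions, with
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad C_1=I_2,\quad C_2=0,\quad
H=[1~0].
\]
Let $x_0=0$, $w=\xi^0$, $v_1=\sigma\xi^1$ and $v_2=0$, where $\sigma>0$.
With $L_1^c=\sigma^{-1}I$, the centralized error obeys
$\dot e^c=(A-\sigma^{-1}I)e^c+\xi^0-\xi^1$. Since $A$ is skew-symmetric,
the $L_2$ gain from $(\xi^0,\xi^1)$ is at most $\sqrt2\,\sigma$. By
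Corollary~\ref{C.common}, periodic gains achieve a level below $2\sigma$ at
both nodes.

Now take any constant stabilizing gains, and a unit vector $p$ with
$p'K_2=0$. Then $p'\dot e_2=p'Ae_2+p'\xi^0$. For the constant input
$\xi^0=p$, the steady state satisfies $p'Ae_2=-1$, so $|e_2|\ge1$. The
$L_2$ gain at node 2 is therefore at least 1, however small $\sigma$ is.

\emph{Localization and mapping.}
In the two-robot example of~\cite{U13}, $A=0$ and the state consists of the
planar positions of robot 1, robot 2 and a landmark. The matrices
$H_1=[0~I_2~0]$ and $H_2=[I_2~0~0]$ both annihilate the landmark
coordinates, so condition (ii) of Theorem~\ref{T2} fails. Append the rows
$[0~0~I_2]$ to $H_1$ only. The null-spaces of $H_1$ and $H_2$ become
complementary, and the interconnection is transparent. Six scalar signals
are exchanged in total. By Proposition~\ref{P.const}, the same property
with constant gains would require twelve.

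\emph{The need for a preview.}
Let $n=N=2$, $A=0$ and $C_2=0$. On the intervals $[2k,2k+1)$, let node 1
listen to node 2, with $C_1=H_1=I_2$ and $H_2=0$. On $[2k+1,2k+2)$, let
node 2 listen to node 1, with $C_1=H_1=0$ and $H_2$ equal to a unit row
$r_k$. For every sequence $(r_k)$, the pair $([\bar C',\bar H']',\bar A)$
is detectable and Corollary~\ref{C.joint} applies, with constants which do
not depend on the sequence.

Suppose, however, that the gains at time $t$ are a function of the data on
$[0,t]$ only. Start with $e_2(0)\ne0$. Choose $r_k$ recursively to
annihilate $e_1(2k+1)-e_2(2k+1)$, which is determined by the earlier data.
Node 2 then never sees a nonzero residual, and $e_2$ remains constant. Thus
no such rule stabilizes all of these networks.

\section{Conclusions}\label{Concl}
For continuous-time observer networks with noise-free links and
time-varying gains, we have characterized the existence of stabilizing
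local gains by the detectability of cut pairs. For time-invariant data, we
have also characterized the interconnections over which every stable
centralized Luenberger observer can be approximated arbitrarily well. The
detectability and observability properties singled out in~\cite{U13} turn
out to govern these two problems: the first decides stabilizability on
strongly connected graphs, and the second decides recovery of centralized
observers when the interconnection matrix is common. Our results do not
decide when constant stabilizing gains exist for node-dependent matrices
$H_i$. Nor do they determine the best performance under link noise or a
prescribed bound on the gains.

\end{document}
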